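# The Representation Cost of ReLU Neural Networks on the Ball Is EXP-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

On $\mathbb R^d$, the least weight norm with which an infinite-width two-layer ReLU network represents a function is an explicit Radon-transform integral (Ongie et al., 2020). Domingo-Enrich and Mroueh (2021) sought a counterpart on bounded sets, where representations are not unique, and obtained an upper bound. We determine the complexity of this cost on the unit ball. We first prove their conjectured description of the measures that represent zero. It follows that the cost of a polynomial is governed by tensor nuclear norms, with constants independent of $d$. Our main result is that computing the cost of an explicitly written polynomial to a given number of digits is EXP-complete. Thus no polynomial-time algorithm exists, unconditionally. It is also PSPACE-hard to tell whether a bounded Lipschitz function has cost $O(d^4)$ or at least $2^{d^{1-\epsilon}}$. Consequently, unless the counting hierarchy collapses, no formula built from a fixed number of nested integrals, suprema and nonlinear operations gives the cost, even up to a factor $2^{d^{1-\epsilon}}$.

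## 1 Introduction

Training a very wide two-layer ReLU network with weight decay amounts to penalizing the function it computes by its *representation cost*. This is the least total variation of a measure $\alpha$ for which the function equals $\int(\langle\omega,x\rangle-b)_+\,d\alpha(\omega,b)$, up to an affine term. The cost bounds both the number of neurons and the number of samples needed to fit the function (Barron, 1993; Bach, 2017). A basic aim of the theory is therefore to read it off from the function.

On the whole space this has been achieved. The cost is the total variation of $f'$ when $d=1$ (Savarese et al., 2019). In general it is the $\mathcal R$-norm of Ongie et al. (2020), an $L^1$ norm of a filtered Radon transform. Approximation theorems, however, concern bounded sets. There, Breiman (1993) and Klusowski and Barron (2018) bound the cost by a Fourier integral of an extension of $f$.

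Domingo-Enrich and Mroueh (2021) set out to characterize the functions representable on a bounded open set $\mathcal U$. Their $\mathcal R,\mathcal U$-norm improves on the Fourier bounds. They also found an infinite-dimensional space of measures representing zero on a ball, and conjectured that there are no others. Because of these measures, the cost is the value of a minimization problem. We show that this minimization can simulate any exponential-time computation.

**Contributions.** Throughout, the domain is the Euclidean unit ball.

- We prove the conjecture on null measures (Theorem 1). We deduce a dimension-free description of the cost of polynomials, which is an exact identity for quadratic, cubic and multilinear forms (Theorem 2).
- We show that computing the cost of a polynomial given by an arithmetic formula is EXP-complete (Theorem 3).
- We show that separating polynomial cost from nearly exponential cost is PSPACE-hard (Theorem 4). Unless the counting hierarchy collapses, this excludes every analogue of the $\mathcal R$-norm formula in a broad class, including nonlinear and very approximate ones (Corollary 1).

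**Additional related work.** The cost on bounded sets is studied by E and Wojtowytsch (2020) and DeVore et al. (2023). Recent explicit representations, which give upper bounds, include those of He and Tian (2026) and, for polynomials, Lee (2026). Mondelli and Montanari (2019) relate learning two-layer networks to tensor decomposition.

The closest hardness results we know are at the level of NP. They concern regularized training on finite data sets (Bach, 2017; Wang and Pilanci, 2023), nuclear norms of tensors of fixed order (Friedland and Lim, 2018), and correlation polytopes (Pitowsky, 1991). In those problems some optimal solution has polynomially many atoms, which is no longer true here.

Our reduction draws on several known ideas. Succinct games and planning problems are EXP-complete (Feigenbaum et al., 1995; Littman, 1997). Marginal problems are universal for linear programming (De Loera and Onn, 2006). Broadbent and Grilo (2022) prove hardness of a marginal problem by making local views independent of the witness, and we multiply shared bits as in Ishai et al. (2003). The link between projective tensor norms and Fourier extension norms goes back to Varopoulos (1967).

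## 2 Framework

### 2.1 Notation

Let $d\ge2$, and let $\mathbb B$ be the open unit ball of $\mathbb R^d$. For a finite signed measure $\alpha$ on $\mathbb S^{d-1}\times(-1,1)$, put

$$h_\alpha(x)=\int(\langle\omega,x\rangle-b)_+\,d\alpha(\omega,b),\qquad \|f\|_{\mathbb B}=\inf\{\|\alpha\|_{\rm TV}:\ f-h_\alpha\text{ is affine on }\mathbb B\}.$$

Neurons with $|b|\ge1$ are affine on $\mathbb B$, so omitting them loses nothing. A measure is *even* if it is invariant under $(\omega,b)\mapsto(-\omega,-b)$. The odd part of $\alpha$ contributes an affine function to $h_\alpha$.

A *form* is a homogeneous polynomial. The nuclear norm $\|A\|_*$ of a symmetric tensor of order $m$ is the least value of $\sum|c_i|$ over decompositions $A=\sum c_i\omega_i^{\otimes m}$ with unit vectors $\omega_i$. For a form $p$ of degree $m$, write $\langle p,A\rangle=\sum c_ip(\omega_i)$. By duality,

$$\|A\|_*=\max\{\langle p,A\rangle:\ |p|\le1\text{ on }\mathbb S^{d-1}\}.$$

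For a multilinear form $F(x_1,\dots,x_N)$, let $\|F\|_\pi$ be the least value of $\sum|c_i|$ over decompositions $F=\sum_ic_i\prod_l\langle v_{il},x_l\rangle$ with unit vectors $v_{il}$.

For $B\in(\mathbb R^3)^{\otimes n}$, define

$$\|B\|_\pm=\min\Big\{\sum_a|\mu(a)|:\ B=\sum_a\mu(a)\,a_1\otimes\cdots\otimes a_n,\ \ a_i\in\{\pm1\}^3\Big\}.$$

Allowing $a_i\in[-1,1]^3$ gives the same norm. It lies between the largest absolute entry and the sum of the absolute entries. Tensoring decompositions and dual functionals shows that $\|B\otimes B'\|_\pm=\|B\|_\pm\|B'\|_\pm$.

### 2.2 Existing bounds on the cost

For a unit vector $\omega$, Taylor's formula represents $u(\langle\omega,x\rangle)$ by $\delta_\omega\otimes u''(b)\,db$. If a real function $G=\int e^{i\langle\xi,\cdot\rangle}d\mu(\xi)$ agrees with $f$ on $\mathbb B$, this gives the Fourier bound

$$\|f\|_{\mathbb B}\le2C_G,\qquad C_G=\int|\xi|^2\,d|\mu|(\xi).\tag{1}$$

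Let $\mathcal A$ be the set of densities $Y(\omega)b^{k'}$, where $Y$ is a spherical harmonic of degree $k$, $0\le k'<k-2$, and $k'\equiv k\pmod2$. Domingo-Enrich and Mroueh (2021, Theorem 5) prove that $h_\alpha=0$ on $\mathbb B$ for every $\alpha$ in the weak closure of $\operatorname{span}\mathcal A$. Weak convergence is tested against bounded continuous functions.

### 2.3 Existing results on interactive proofs

A *game* consists of a number of rounds $T=2^p$, an initial bit string $q_0$, and Boolean circuits $\mathrm{step}$ and $\mathrm{acc}$. In each round a player, who knows the past, chooses a bit $a$. A fair coin $\zeta$ is then tossed, and the state $q$ becomes $\mathrm{step}(q,a,\zeta)$. The *value* is the largest achievable probability that $\mathrm{acc}(q)=1$ after $T$ rounds. The *size* of the game is $p$ plus the sizes of the circuits.

**Fact 1.** *For every $L\in\mathrm{EXP}$, a polynomial-time map sends each word $w$ to a game whose value is at least $2/3$ if $w\in L$, and at most $1/3$ otherwise. If $L\in\mathrm{PSPACE}$, one can also require $T\le\mathrm{poly}(|w|)$.*

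Here the state is the configuration of a public-coin verifier, and a round is one of its steps. The PSPACE statement is the theorem of Shamir (1992). Goldwasser et al. (2015) prove that every language in P has a public-coin interactive proof whose verifier uses logarithmic space and polynomial time. Applying this to an exponentially padded version of $L$ gives the EXP statement.

## 3 Representation results on the ball

For a spherical harmonic $Y$, let $\alpha_Y$ be the marginal on $(-1,1)$ of $Y(\omega)\,d\alpha(\omega,b)$.

**Theorem 1.** *For an even measure $\alpha$, the following are equivalent.*

1. *$h_\alpha$ is affine on $\mathbb B$.*
2. *For every spherical harmonic $Y$ of degree $k$, the measure $\alpha_Y$ has a polynomial density of degree at most $k-4$, and vanishes if $k\le3$.*
3. *$\alpha$ lies in the weak closure of $\operatorname{span}\mathcal A$.*

For smooth densities this is a form of the classical description of the kernel of the dual Radon transform (Ludwig, 1966). Our proof uses orthogonal polynomials, as in Logan and Shepp (1975).

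Let $U_j(\cos t)=\sin((j+1)t)/\sin t$. For $m\ge2$, define $u_m$ by $u_m''=U_{m-2}$ and $u_m(0)=u_m'(0)=0$. For $A=\sum c_i\omega_i^{\otimes m}$, set

$$f_A(x)=\sum_ic_i\,u_m(\langle\omega_i,x\rangle).$$

This depends only on $A$, since on the sphere $u_m(\langle\omega,x\rangle)$ agrees with a form of degree $m$ in $\omega$. By removing leading terms successively, every polynomial of degree at most $N$ is written uniquely as

$$f=\text{affine}+\sum_{m=2}^Nf_{A_m}.\tag{2}$$

**Theorem 2.** *In every dimension, the following hold.*

1. *The polynomial (2) satisfies $\frac\pi2\max_m\|A_m\|_*\le\|f\|_{\mathbb B}\le2\sum_m\|A_m\|_*$.*
2. *For a single tensor, $\|f_A\|_{\mathbb B}=2\|A\|_*$.*
3. *If $F$ is multilinear in $N\ge2$ disjoint blocks of coordinates, then*
$$\|F\|_{\mathbb B}=\gamma_N\|F\|_\pi,\qquad\gamma_N=\frac{8N^{N/2}}{2^N(N-2)!}.$$

**Example 1.** The cost of a quadratic form is four times the trace norm of its matrix. The cost of a cubic form is six times the nuclear norm of its tensor. By part 3 and Friedland and Lim (2018), computing the cost is already NP-hard in degree three.

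For general polynomials, the cost is a limit of finite-dimensional programs. Put $A_m=0$ for $m>N$. For $M\ge N$, define

$$D_M(f)=\max\Big\{\frac\pi2\sum_{m=2}^M\langle p_m,A_m\rangle:\ \Big|\sum_{m=2}^Mp_m(\omega)\sin((m-1)t)\Big|\le1\text{ on }\mathbb S^{d-1}\times\mathbb R\Big\},$$

where $p_m$ ranges over forms of degree $m$.

**Proposition 1.** *We have $(1-2N^2/M)\|f\|_{\mathbb B}\le D_M(f)\le\|f\|_{\mathbb B}$.*

The proofs are in Appendix A.

## 4 Computing the cost is EXP-complete

The problem COST takes as input a list of variables, a polynomial $f$ written as an arithmetic formula with rational constants, and an integer $\ell$ in unary. It asks for a rational number within $2^{-\ell}$ of $\|f\|_{\mathbb B}$.

**Theorem 3.** *COST is solvable in exponential time. Conversely, for every $L\in\mathrm{EXP}$ there is a polynomial-time map from words $w$ to arithmetic formulas $f$ such that*

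$$w\in L\ \Rightarrow\ \|f\|_{\mathbb B}=1,\qquad w\notin L\ \Rightarrow\ \|f\|_{\mathbb B}\ge1+2^{-\mathrm{poly}(|w|)}.$$

*In particular, for some $c>0$, no deterministic algorithm solves COST in time $O(2^{S^c})$ on inputs of length $S$.*

The reduction has two steps, proved in Appendix B. The first encodes a game in a tensor with few nonzero entries.

**Proposition 2.** *Given a game of size $S$ with $T$ rounds, one can compute in time $\mathrm{poly}(S)$ the list of nonzero entries of a tensor $B\in(\mathbb R^3)^{\otimes n}$ with the following properties. Its entries are rational and lie in $[-1,1]$. If the value is at least $2/3$, then $\|B\|_\pm=1$. If the value is at most $1/3$, then*

$$\|B\|_\pm\ge1+\frac1{T\,\mathrm{poly}(S)}.$$

A decomposition of $B$ of total weight one describes the distribution of a random round of a successful play. The nonzero entries enforce the gates of the circuits. The exponentially many zero entries force the coin to be fair and consecutive rounds to fit together.

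The second step turns tensors into polynomials. Identify $\mathbb R^8$ with $\mathbb C^4$, and let

$$P_1=\operatorname{Re}(z_0z_1\bar z_2\bar z_3),\qquad P_2=\operatorname{Re}(z_0\bar z_1z_2\bar z_3),\qquad P_3=\operatorname{Re}(z_0\bar z_1\bar z_2z_3).$$

**Proposition 3.** *For every $B\in(\mathbb R^3)^{\otimes n}$, the polynomial*

$$F_B(z^{(1)},\dots,z^{(n)})=8^{-n}\sum_{j\in\{1,2,3\}^n}B_j\prod_{i=1}^nP_{j_i}(z^{(i)})$$

*on $\mathbb R^{8n}$ has cost $\|F_B\|_{\mathbb B}=\gamma_{4n}\|B\|_\pm$.*

The hard instances are thus short sums of products of three fixed quartics.

## 5 Formulas cannot approximate the cost

For approximation bounds, it would be enough to know whether the cost is polynomial in $d$. This question is also hard.

**Theorem 4.** *Let $\epsilon\in(0,1)$ and $L\in\mathrm{PSPACE}$. From a word $w$ one can construct in polynomial time a $4d^2$-Lipschitz function $g:\mathbb R^d\to[-1,1]$, written as an arithmetic formula in univariate cubic splines, with the following properties.*

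1. *If $w\in L$, then $g$ agrees on $\mathbb B$ with a function $G$ satisfying $C_G\le48d^4$. Hence $\|g\|_{\mathbb B}\le96d^4$.*
2. *If $w\notin L$, then every $f$ with $\sup_{\mathbb B}|f-g|\le2^{-d}$ has $\|f\|_{\mathbb B}\ge2^{d^{1-\epsilon}}$.*

By (1), the same hardness holds for the best Fourier constant $C_G$ over all extensions. The proof, in Appendix C, applies a different embedding to tensor powers of the tensor in Proposition 2.

To state the consequence for formulas, we allow integrals and suprema to be evaluated on exponentially fine grids. Let $S$ be a size parameter, at least the length of the description of $f$. A *formula of depth $k$* is a sequence of functions $\Phi_0,\dots,\Phi_k$ on strings of length $\mathrm{poly}(S)$, of the following kind.

- $\Phi_0(x)$ is $f(x)$ at a rational point, rounded to $\mathrm{poly}(S)$ binary digits.
- $\Phi_i(y)$ is a sum or a maximum, over $z\in\{0,1\}^{\mathrm{poly}(S)}$, of dyadic numbers. Each number is computed from $(d,S,y,z)$ by a fixed algorithm, in time $\mathrm{poly}(S)$, with calls to $\Phi_0,\dots,\Phi_{i-1}$.

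The output is $\Phi_k(0)$. This class contains the discretizations of $C_f$, the $\mathcal R$-norm and the $\mathcal R,\mathcal U$-norm in their integral forms. It also contains discretized wavelet and ridgelet norms, square functions, maximal functions, and any fixed composition of these with polynomial-time nonlinear operations.

The counting hierarchy has levels $\mathrm C_0\mathrm P=\mathrm P$ and $\mathrm C_{k+1}\mathrm P=\mathrm{PP}^{\mathrm C_k\mathrm P}$, all contained in PSPACE.

**Corollary 1.** *If a formula of depth $k$ approximates the cost within a factor $2^{d^{1-\epsilon}}$ for all functions written as in Theorem 4, then $\mathrm{PSPACE}=\mathrm C_{k+1}\mathrm P$. If a formula computes the cost of polynomials within $2^{-S}$, then $\mathrm{EXP}=\mathrm{PSPACE}$.*

## 6 Conclusion

On $\mathbb R^d$ the representation cost is an integral. On the ball it is a minimum over the null measures of Theorem 1, and computing that minimum is complete for exponential time.

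Our lower bounds concern exact or exponentially accurate representation in growing dimension. They do not address accuracy $1/\mathrm{poly}(d)$, where a network of polynomial width can serve as a certificate. We leave open whether approximating the cost within a constant factor is EXP-hard or lies in PSPACE.

## Appendix A. Proofs of Section 3

***Proof of Theorem 1.*** The implication $3\Rightarrow1$ is the result quoted in Section 2.2.

*Proof of $1\Rightarrow2$.* Fix a nonzero harmonic form $Y$ of degree $k$, and put

$$g(t)=\tfrac12\int|t-b|\,d\alpha_Y(b).$$

Then $g$ is continuous, $g(-t)=(-1)^kg(t)$, and $g''=\alpha_Y$ on $(-1,1)$.

Let $\tau$ be the law of one coordinate of a uniform point of the sphere. Let $Q_k$ be its orthogonal polynomial of degree $k$, with $Q_k(1)=1$. Rodrigues' formula and $k$ integrations by parts give

$$\int t^{k+2j}Q_k\,d\tau>0\qquad(j\ge0).\tag{3}$$

Since $\alpha$ is even, $h_\alpha(x)=\frac12\int|\langle\omega,x\rangle-b|\,d\alpha$. The Funk–Hecke formula, with normalized surface measure $d\theta$, yields

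$$\int_{\mathbb S^{d-1}}h_\alpha(r\theta)Y(\theta)\,d\theta=\int g(rt)Q_k(t)\,d\tau(t).$$

For $0\le r<1$, the left side vanishes if $k\ge2$, and is a multiple of $r^k$ if $k\le1$. In the latter case subtract a suitable multiple of $t^k$ from $g$, which leaves $g''$ unchanged. We may therefore assume that the right side vanishes.

Choose a unit vector $\omega$ with $Y(\omega)\ne0$. For a univariate polynomial $v$, consider

$$L_v(\varphi)=\int_{\mathbb B}v(|x|^2)Y(x)\varphi(\langle\omega,x\rangle)\,dx
=|\mathbb S^{d-1}|\,Y(\omega)\int_0^1v(r^2)r^{k+d-1}\int\varphi(rt)Q_k(t)\,d\tau(t)\,dr.$$

This functional annihilates $g$, all polynomials of degree below $k$, and all functions of parity opposite to $k$. Integrating instead over the slices $\langle\omega,x\rangle=t$ gives

$$L_v(\varphi)=\int_{-1}^1\varphi(t)\,q_v(t)\,(1-t^2)^{(d-1)/2}\,dt,$$

where $q_v$ is a polynomial of degree at most $k+2\deg v$. Let $C_m$ be the orthogonal polynomials for this last weight. If $\deg v\le J$, it follows that

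$$q_v\in\operatorname{span}(C_k,C_{k+2},\dots,C_{k+2J}).$$

The map $v\mapsto q_v$ is injective. Indeed, if $q_v=0$, testing on $t^{k+2j}$ and using (3) gives $\int_0^1v(r^2)r^{2k+2j+d-1}dr=0$ for all $j$, so $v=0$. By counting dimensions, every $C_{k+2j}$ is some $q_v$, and is therefore orthogonal to $g$. By parity and completeness, $g$ is a polynomial of degree at most $k-2$. Differentiating twice gives statement 2.

*Proof of $2\Rightarrow3$.* Convolve $\alpha$ in $\omega$ with the probability kernel proportional to $(1+\langle\omega,\omega'\rangle)^n$. The result is a finite linear combination of measures $Y(\omega)\,d\omega\otimes\alpha_Y$. By statement 2 and parity, it lies in $\operatorname{span}\mathcal A$. The same convolution, applied to a bounded continuous test function, converges pointwise and boundedly as $n\to\infty$. Hence these measures converge weakly to $\alpha$. ∎

**Lemma 1.** *Let $p$ be a form of degree $m\ge2$. Let $q$ be a bounded Borel function on $(-1,1)$ with the parity of $m$, orthogonal in $L^2(db)$ to all polynomials of degree below $m-2$. If $h_\alpha-h_{\alpha'}$ is affine on $\mathbb B$, then $\int p(\omega)q(b)\,d(\alpha-\alpha')=0$.*

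*Proof.* The integrand is even, so we may replace $\alpha-\alpha'$ by its even part. On the sphere, $p$ is a sum of harmonics of degree at most $m$. Apply statement 2 of Theorem 1 to each of them. ∎

***Proof of Theorem 2.*** Choose measures $\nu_m$ on the sphere with $\int\omega^{\otimes m}d\nu_m=A_m$ and $\|\nu_m\|_{\rm TV}=\|A_m\|_*$. Then

$$\alpha_0=\sum_m\nu_m\otimes U_{m-2}(b)\,db$$

represents $f$. Under $b=\cos t$, the measure $U_{m-2}(b)\,db$ becomes $\sin((m-1)t)\,dt$ on $(0,\pi)$, which has total variation $2$. This proves the upper bounds in parts 1 and 2.

The function $q_m(\cos t)=\sin((m-1)t)$ satisfies the hypotheses of Lemma 1. Hence every $\alpha$ representing $f$ satisfies

$$\int p(\omega)q_m(b)\,d\alpha=\int p(\omega)q_m(b)\,d\alpha_0=\frac\pi2\langle p,A_m\rangle\tag{4}$$

for all forms $p$ of degree $m$. Maximizing over $|p|\le1$ proves part 1.

For a single tensor $A$ of order $m$, use $q=\operatorname{sign}q_m$. Its sine series contains only multiples of the frequency $m-1$, so Lemma 1 applies again. Now $\int pq\,d\alpha=2\langle p,A\rangle$, which proves part 2.

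For part 3, write $F(x)=\sum c_i\langle\omega_i,x\rangle^N$ with unit vectors $\omega_i$, and let $A=\sum c_i\omega_i^{\otimes N}$. For $j\ge1$, the sum $\sum c_i\langle\omega_i,x\rangle^{N-2j}$ is a multiple of $\Delta^jF=0$. Only the leading term of $u_N$ therefore contributes, and

$$f_A=\frac{2^{N-2}}{N(N-1)}F.$$

It remains to show that $\|A\|_*=\frac{N^{N/2}}{N!}\|F\|_\pi$. The upper bound follows from the polarization identity

$$\prod_l\langle v_l,x_l\rangle=\frac1{N!}\,\mathbb E_\varepsilon\Big[\varepsilon_1\cdots\varepsilon_N\Big(\sum_l\varepsilon_l\langle v_l,x_l\rangle\Big)^N\Big],$$

where the signs are independent and uniform, and $(\varepsilon_lv_l)_l$ has length $\sqrt N$.

For the lower bound, let $(F,H)$ denote the inner product of monomial coefficients. By duality there is a multilinear $H$, bounded by $1$ on the product of the unit spheres, with $(F,H)=\|F\|_\pi$. The AM–GM inequality gives $|N^{N/2}H|\le1$ on $\mathbb S^{d-1}$. Each coefficient of $F$ is $N!$ times the corresponding entry of $A$, so $\langle H,A\rangle=(F,H)/N!$. The claim follows. ∎

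***Proof of Proposition 1.*** Summing (4) over $m$ gives $D_M(f)\le\|f\|_{\mathbb B}$.

Conversely, the Hahn–Banach theorem gives a measure $\beta$ on $\mathbb S^{d-1}\times(\mathbb R/2\pi\mathbb Z)$, of total variation $D_M(f)$, such that the measures

$$\nu_m=\frac2\pi\int\sin((m-1)t')\,\beta(\cdot,dt')$$

satisfy $\int\omega^{\otimes m}d\nu_m=A_m$ for $2\le m\le M$. Set

$$\alpha=\sum_{m=2}^M\Big(1-\frac{m-1}M\Big)\nu_m\otimes U_{m-2}(b)\,db.$$

In the variable $t$, this is the integral of $\beta$ against the kernel

$$\frac2\pi\sum_{j=1}^{M-1}\Big(1-\frac jM\Big)\sin(jt)\sin(jt')=\frac{K_M(t-t')-K_M(t+t')}{2\pi},$$

where $K_M\ge0$ is the Fejér kernel of mean one. For each $t'$, the kernel has $L^1(0,\pi)$ norm at most one. Thus $\|\alpha\|_{\rm TV}\le D_M(f)$. By Theorem 2,

$$\|f-h_\alpha\|_{\mathbb B}\le\sum_{m=2}^N\frac{2(m-1)}M\|A_m\|_*\le\frac{2N^2}M\|f\|_{\mathbb B}.$$

The triangle inequality finishes the proof. ∎

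## Appendix B. Proofs of Section 4

For $s,X\in\mathbb F_2^r$, let $\chi_s(X)=(-1)^{s\cdot X}$. For a real signed measure $\mu$, let $\hat\mu(s)=\int\chi_s\,d\mu$. We call $\|\mu\|_{\rm TV}$ the *Fourier norm* of the function $\hat\mu$.

A set $\Lambda\subseteq\mathbb F_2^r$ is *defined by the pairs* $(\ell_i,\ell_i')_{i\le n}$ of affine functions if

$$\Lambda=\{s:\ (\ell_i(s),\ell_i'(s))\ne(1,1)\text{ for all }i\}.$$

Adding the pairs $(s_l,0)$ does not change $\Lambda$. We therefore always assume that the affine map $J=(\ell_i,\ell_i')_{i\le n}:\mathbb F_2^r\to\mathbb F_2^{2n}$ is injective.

**Lemma 2.** *Let $\Lambda$ be defined by $n$ pairs, and let $c:\Lambda\to\mathbb R$. Index the coordinates of $\mathbb R^3$ by $\{00,10,01\}$. Let $B$ have entry $c(s)$ at $J(s)$ for $s\in\Lambda$, and zero elsewhere. Then*

$$\|B\|_\pm=\min\{\|\mu\|_{\rm TV}:\ \hat\mu=c\text{ on }\Lambda\}.$$

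*Proof.* The eight sign vectors on $\{00,10,01\}$ are exactly the restrictions of the characters of $\mathbb F_2^2$ and their negatives. Hence $\|B\|_\pm$ is the least Fourier norm of an extension of $B$ to $\mathbb F_2^{2n}$.

Composing such an extension with $J$ gives an extension of $c$. Characters become signed characters, so the Fourier norm does not increase.

Conversely, transport an extension of $c$ to the image of $J$, and extend it by zero. The result extends $B$, because $J(s)\in\{00,10,01\}^n$ exactly when $s\in\Lambda$. Each character becomes a signed character times the indicator of an affine subspace. That function has Fourier norm one, so again the norm does not increase. ∎

**Lemma 3.** *Let $\Lambda_*\ni0$ be defined by pairs, let $V_0,\dots,V_{k-1}$ be subspaces of $\mathbb F_2^r$, and put $\Lambda_j=V_j\cap\Lambda_*$. Let $c_j:\Lambda_j\to[-1,1]$ satisfy $c_j(0)=1$, each given by its list of nonzero values. One can construct in polynomial time a tensor $B$, whose nonzero entries are these values, with the following properties.*

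1. *If a probability measure has Fourier transform $c_j$ on $\Lambda_j$ for every $j$, then $\|B\|_\pm=1$.*
2. *If $\|B\|_\pm=1+\eta$, there is a nonnegative measure $m$ on $\mathbb F_2^r$ such that*
$$\Big|\int\varphi\,dm-\sum_s\varphi_sc_j(s)\Big|\le\eta\tag{5}$$
*for every $j$ and every $\varphi=\sum_{s\in\Lambda_j}\varphi_s\chi_s$ with $|\varphi|\le1$.*

*Proof.* Add coordinates $\tau_1,\dots,\tau_{k-1}$, and write $\tau_0=1+\sum_{i\ge1}\tau_i$. Take the pairs defining $\Lambda_*$, the pairs $(\tau_i,\tau_j)$ for $1\le i<j$, and the pairs $(\tau_j,\ell)$ for $j\ge0$ and $\ell$ in a basis of the annihilator of $V_j$. With $e_0=0$, they define

$$\Lambda=\bigcup_j\{e_j\}\times\Lambda_j.$$

Apply Lemma 2 to $c(e_j,s)=c_j(s)$. One entry of $B$ equals $1$, so $\|B\|_\pm\ge1$. For part 1, take the product of $\delta_0$ with the given probability measure.

For part 2, let $\mu(\theta,X)$ be optimal in Lemma 2, and put

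$$m(X)=\sum_\theta|\mu(\theta,X)|,\qquad\nu_j(X)=\sum_\theta(-1)^{\theta\cdot e_j}\mu(\theta,X).$$

Then $\hat\nu_j=c_j$ on $\Lambda_j$. In particular, $\nu_j$ has total mass one. Since $m\ge\nu_j$ and $m$ has mass $1+\eta$, we get $\|m-\nu_j\|_{\rm TV}=\eta$. This implies (5). ∎

***Proof of Proposition 2.*** We build an instance of Lemma 3, and call each $(V_j,c_j)$ a *test*.

*Variables.* Start with a time $t\in\{0,\dots,T-1\}$ written in binary, a state $q$, and bits $a,\zeta,\sigma,\lambda$. Use a circuit of affine gates and AND gates to compute $q'=\mathrm{step}(q,a,\zeta)$ and

$$y=\begin{cases}(t,q)&\sigma=0,\\(t+1,q')&\sigma=1,\ t<T-1,\\(0,q_0)&\sigma=1,\ t=T-1,\end{cases}\qquad z=\lambda\cdot\mathbf 1_{t=T-1}\cdot\mathrm{acc}(q').$$

Every wire is a coordinate of $X\in\mathbb F_2^r$, and the output wires are distinct from the inputs. Further coordinates are introduced below.

*Parity tests.* An equation $s\cdot X=\beta$ is the test $V=\{0,s\}$ with $c(0)=1$ and $c(s)=(-1)^\beta$. We impose one for each affine gate.

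*Product tests.* For each AND gate $w=uv$, add eight variables $u_i,v_l,w_{il}$, with $i,l\in\{1,2\}$. Impose the parity tests

$$u=u_1+u_2,\qquad v=v_1+v_2,\qquad w=\sum_{i,l}w_{il}.$$

For each $(i,l)$, let $V$ be spanned by the coordinates $u_i,v_l,w_{il}$. Let $c$ be the Fourier transform of the uniform law on the four triples with $w_{il}=u_iv_l$.

*Two distribution tests.* On the span of the coordinates of $t$, prescribe the Fourier transform of the uniform law. On the coordinate $z$, prescribe that of a Bernoulli variable with mean $2/(3T)$.

*Three independence tests.* We want to require that

$$\zeta\text{ is fair given }(t,q,a),\qquad\sigma\text{ is fair given }(t,q,a,\zeta),\qquad\sigma\text{ is fair given }y.\tag{6}$$

Each requirement says that a bit $u$ is fair given a list $x=(x_i)$. The law of $x$ is unknown, so it must be left unspecified. For each requirement, add fresh copies $\tilde x_i$ with parity tests $\tilde x_i=x_i$. Let $V$ be spanned by the coordinates $u$ and $\tilde x_i$. Prescribe $c(0)=1$ and $c=0$ elsewhere on $V\cap\Lambda_*$.

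Here $\Lambda_*$ is defined by the pairs

$$(s_{\tilde x_i},\ 1+s_u+s_{x_i}),$$

taken over all three requirements. For an independence test, this gives

$$V\cap\Lambda_*=\{0\}\cup\big(e_u+\operatorname{span}\{e_{\tilde x_i}\}\big).$$

The test thus says exactly that $(-1)^u\Psi(\tilde x)$ has mean zero for every function $\Psi$. For every other test we have $V\subseteq\Lambda_*$. Indeed, either no copy occurs in it, or $V=\{0,e_{x_i}+e_{\tilde x_i}\}$.

There are $k\le\mathrm{poly}(S)$ tests, each with at most eight nonzero values. Let $B$ be the tensor given by Lemma 3.

*Completeness.* Suppose the value is $v^*\ge2/3$. Play optimally, choose $t$ uniformly and independently, and let $(q,a,\zeta)$ be the data of round $t$. Independently, let $\sigma$ be fair and let $\lambda$ be Bernoulli with mean $2/(3v^*)$. At each AND gate choose fresh uniform bits $u_1,v_1$. Determine all remaining variables by their equations.

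Each pair $(u_i,v_l)$ is uniform, so the product tests hold. The parity tests, the distribution tests and the first two requirements in (6) hold by construction. For either value of $\sigma$, the variable $y$ consists of a uniform time and the state at that time. This gives the third requirement. Hence $\|B\|_\pm=1$.

*Soundness.* Suppose the value is at most $1/3$. Write $\|B\|_\pm=1+\eta$, and take $m$ from Lemma 3. By (5), the assignments violating any one parity or product equation have mass at most $\eta$. Delete all such assignments, and call the remaining measure $m'$. It satisfies (5) with error $\eta'=(k+1)\eta$, and on its support all wires and copies are correct.

Let $W(t,q)\in[0,1]$ be the value of the game started in state $q$ at time $t$, with $W(T,q)=\mathrm{acc}(q)$. Define

$$W_0=W(t,q),\qquad W_1=W(t+1,q'),\qquad W_2=\begin{cases}W_1&t<T-1,\\W(0,q_0)&t=T-1.\end{cases}$$

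The average of $W_1$ over $\zeta$ is at most $W_0$. So $W_1\le W_0+(-1)^\zeta\Psi(t,q,a)$ for some $\Psi$ with $|\Psi|\le1/2$. The first independence test gives

$$\int(W_1-W_0)\,dm'\le\eta'/2.$$

Next, on the support of $m'$,

$$\frac{W_0-W_2}2=(-1)^\sigma W(y)-(-1)^\sigma\frac{W_0+W_2}2.$$

The third and second independence tests bound the integrals of the two terms on the right by $\eta'$ each. Therefore

$$\int(W_1-W_2)\,dm'\le\tfrac92\eta'.$$

On the other hand,

$$W_1-W_2=\mathbf 1_{t=T-1}\big(\mathrm{acc}(q')-W(0,q_0)\big)\ge z-\tfrac13\mathbf 1_{t=T-1}.$$

By the two distribution tests, the integral of the right side is at least $\frac1{3T}-\frac43\eta'$. Thus $\frac1{3T}\le6\eta'$, that is,

$$\eta\ge\frac1{18(k+1)T}.\qquad∎$$

***Proof of Proposition 3.*** The polynomial $F_B$ is multilinear in $4n$ blocks of dimension two. By Theorem 2, it suffices to prove $\|F_B\|_\pi=\|B\|_\pm$.

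Given $a\in\{\pm1\}^3$, choose angles such that

$$e^{i(\theta_0+\theta_j-\theta_k-\theta_l)}=a_j\qquad\text{whenever }\{j,k,l\}=\{1,2,3\}.$$

This is possible because the three linear forms in the angles are independent. We claim that

$$\frac1{2\pi}\int_0^{2\pi}\prod_{l=0}^3\operatorname{Re}\big(e^{-i(\theta_l+\phi)}z_l\big)\,d\phi=\frac18\sum_{j=1}^3a_jP_j.\tag{7}$$

Indeed, expand the product into sixteen terms. Only the six with exactly two conjugated factors survive the integration, and they sum to the right side.

The left side of (7) is an average of products of unit linear forms. Applying it to each factor of an optimal decomposition of $B$ gives $\|F_B\|_\pi\le\|B\|_\pm$.

For the converse, note that the coefficient inner product of $P_j$ with $\prod_l\langle v_l,z_l\rangle$ is $P_j(v_0,\dots,v_3)$. Pairing (7) with $P_j$ therefore gives $\frac18\sum_ka_k(P_k,P_j)=a_j$ for every $a$. Hence $(P_k,P_j)=8\delta_{kj}$. Now take any decomposition of $F_B$ into products of unit linear forms, with coefficients $c_r$. Pairing it with $\prod_iP_{j_i}$ yields

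$$B_j=\sum_rc_r\prod_iP_{j_i}(v^{(r,i)}),$$

where each $v^{(r,i)}$ is a quadruple of unit complex numbers. Since $|P_j(v^{(r,i)})|\le1$, we obtain $\|B\|_\pm\le\sum|c_r|$. ∎

***Proof of Theorem 3.*** *Hardness.* Apply Fact 1 and Proposition 2, and output $F_B/\gamma_{4n}$. The constant $\gamma_{4n}$ is rational of polynomial bit length, and $B$ has polynomially many nonzero entries. The formula thus has polynomial size. Since $T\le2^{\mathrm{poly}(|w|)}$, Proposition 3 gives the stated gap. The time lower bound follows from the deterministic time hierarchy theorem.

*Algorithm.* Let $S$ be the input length. Then $d,N,\ell\le S$, and the absolute coefficients of $f$ sum to at most $2^{\mathrm{poly}(S)}$. By polarization, a monomial of degree $m$ has cost at most $2m^2e^m$. Hence $\|f\|_{\mathbb B}\le2^{\mathrm{poly}(S)}$, and it suffices to reach relative error $\eta=2^{-\mathrm{poly}(S)}$.

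Compute the rational tensors in (2) by linear algebra, and take $M=\lceil4N^2/\eta\rceil$. The function constrained in $D_M(f)$ is a trigonometric polynomial of degree at most $M$, both in $t$ and along every great circle in $\omega$. By Bernstein's inequality, its maximum modulus on a product of geodesic $\eta/(4M)$-nets is at least $1-\eta/2$ times its supremum.

Choose these nets from rational points of the sphere and the circle, using stereographic projection, and impose the constraint only there. Apart from the factor $\pi/2$, this is a rational linear program of total bit size $2^{\mathrm{poly}(S)}$. It can be solved in time polynomial in that size. By Proposition 1, its value approximates $\|f\|_{\mathbb B}$ within relative error $\eta$. ∎

## Appendix C. Proofs of Section 5

Let $B\in(\mathbb R^3)^{\otimes n}$, and put $d=3n$, $\rho=\sqrt{n+1}$ and $\delta=1/(2d)$. Let $\kappa$ be the centered cubic B-spline with support $[-\delta,\delta]$, normalized by $\kappa(0)=1$. It satisfies

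$$0\le\kappa\le1,\qquad|\kappa'|\le2/\delta,\qquad\kappa''(0)=-12/\delta^2,\qquad0\le\hat\kappa(\xi)=O(\xi^{-4}).$$

For a vector $y$ of any length, write $K(y)=\prod_l\kappa(y_l)$. For $x=(x^{(1)},\dots,x^{(n)})\in(\mathbb R^3)^n$, define

$$g_B(x)=\sum_{j\in\{1,2,3\}^n}B_j\prod_{i=1}^n\Big(K(\rho x^{(i)}-e_{j_i})+K(\rho x^{(i)}+e_{j_i})\Big).$$

After expanding the products, this is a sum of bumps with disjoint supports. If all $|B_j|\le1$, then $|g_B|\le1$, and its Lipschitz constant is at most $2\rho\sqrt d/\delta\le4d^2$.

**Lemma 4.** *The function $g_B$ agrees on $\mathbb B$ with a function $G$ satisfying $C_G\le48d^4\|B\|_\pm$. Moreover, if $\sup_{\mathbb B}|f-g_B|\le2^{-d}$, then $\|f\|_{\mathbb B}\ge\|B\|_\pm-1$.*

*Proof.* For $a\in\{\pm1\}^d$ and $s\in\mathbb Z^d$, write $a^s=\prod_la_l^{s_l}$, and let

$$H_a(x)=\sum_{s\in\mathbb Z^d}a^sK(\rho x-s).$$

By Poisson summation, $H_a$ has nonnegative Fourier coefficients. Therefore

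$$C_{H_a}=-\Delta H_a(0)=12d\rho^2/\delta^2\le48d^4.$$

Let $\Gamma\subset(\mathbb Z^3)^n$ consist of the points with odd coordinate sum in every block. For uniform signs $\varepsilon_i$ acting on the blocks of $a$, put

$$G_a(x)=\mathbb E_\varepsilon\big[\varepsilon_1\cdots\varepsilon_nH_{\varepsilon a}(x)\big]=\sum_{s\in\Gamma}a^sK(\rho x-s).$$

Then $C_{G_a}\le48d^4$. The points $(\pm e_{j_1},\dots,\pm e_{j_n})$ of $\Gamma$ have squared norm $n$, and all its other points have squared norm at least $n+2$. Since

$$\sqrt{n+2}-\sqrt{n+1}\ge\frac1{2\sqrt d}=\delta\sqrt d,$$

the bumps at those other points vanish on $\mathbb B$. Thus $G_a=g_{a_1\otimes\cdots\otimes a_n}$ on $\mathbb B$, where $a_1,\dots,a_n$ are the blocks of $a$. Summing over an optimal decomposition of $B$ proves the first claim.

For the second claim, define a tensor $\mathcal T f$ by

$$(\mathcal Tf)_j=\mathbb E_\varepsilon f\big(\rho^{-1}(\varepsilon_1e_{j_1},\dots,\varepsilon_ne_{j_n})\big)-f(0).$$

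All the evaluation points lie in $\mathbb B$. The map $\mathcal T$ annihilates affine functions, and $\mathcal Tg_B=B$. It sends $\cos(\langle\xi,x\rangle+\phi)$ to the tensor with entries

$$\cos\phi\,\Big(\prod_i\cos(\xi^{(i)}_{j_i}/\rho)-1\Big),$$

whose norm $\|\cdot\|_\pm$ is at most $2$. On $[-2,2]$ we have

$$t_+=\frac{1+t}2-\frac4{\pi^2}\sum_{l\ge1\text{ odd}}\frac{\cos(\pi lt/2)}{l^2},$$

and the absolute cosine coefficients sum to $1/2$. So $\mathcal T$ sends each neuron to a tensor of norm at most one. Integrating against a representing measure gives $\|\mathcal Tf\|_\pm\le\|f\|_{\mathbb B}$.

Finally, if $|f-g_B|\le2^{-d}=8^{-n}$ on $\mathbb B$, then $\|\mathcal Tf-B\|_\pm\le2\cdot3^n8^{-n}<1$. ∎

***Proof of Theorem 4.*** By Fact 1 and Proposition 2, we can compute a tensor $B_0$ of order $n_0$ and a number $\eta\in(0,1]$, with $n_0,1/\eta\le\mathrm{poly}(|w|)$. Its norm is $1$ if $w\in L$, and at least $1+\eta$ otherwise.

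Let $B=B_0^{\otimes R}$, padded with factors $e_1$ until its order plus one is a square. Padding preserves the norm, makes $\rho$ an integer, and keeps $d\le12n_0R$. Choose $R\le\mathrm{poly}(|w|)$ so large that $\eta R\ge(12n_0R)^{1-\epsilon}+1$. If $w\in L$, then $\|B\|_\pm=1$. Otherwise,

$$\|B\|_\pm\ge(1+\eta)^R\ge2^{\eta R}\ge2^{d^{1-\epsilon}}+1.$$

The function $g_B$ is a product of $R$ sums and the padding factors. Each sum has one term per nonzero entry of $B_0$, so $g_B$ has a formula of polynomial size. Lemma 4 and (1) give both conclusions. ∎

***Proof of Corollary 1.*** Given the description of $f$, the function $\Phi_0$ is computable in polynomial time. After clearing a common dyadic denominator, an exponential sum is a difference of two counting functions. A maximum can be found by binary search with counting queries. By induction, $\Phi_i$ is computable in polynomial time with an oracle in $\mathrm C_i\mathrm P$.

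Apply Theorem 4 with $\epsilon/2$, enlarging $R$ in its proof so that $d$ exceeds a suitable constant. An approximation within a factor $2^{d^{1-\epsilon}}$ then separates its two cases. Hence

$$\mathrm{PSPACE}\subseteq\mathrm P^{\mathrm C_k\mathrm P}\subseteq\mathrm C_{k+1}\mathrm P.$$

Likewise, taking $S$ polynomially large, a formula with error $2^{-S}$ separates the two cases of Theorem 3 in polynomial space. This gives $\mathrm{EXP}=\mathrm{PSPACE}$. ∎
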